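# HOW FAR THE RETEST BRACKET CLOSES WHEN PEOPLE CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ceiling on predicting a person's answer is the accuracy of an oracle that knows the person's answer probabilities. If these propensities are fixed, enough retests determine it. We show that if they drift, even an infinite panel can leave it undetermined, and we find by how much. Let $\gamma$ bound the expected change of a propensity per wave, which is one minus the stability in the usual model of drift. For any fixed number of options, the narrowest valid bracket from $m$ waves has worst-case width of order $1/m+\sqrt\gamma$. With $n$ persons and $L=\log(enm)$, the minimax error of an estimate of the ceiling has order

$$n^{-1/2}+m^{-1}+(mL)^{-1/2}+\gamma^{1/2}+(\gamma/L)^{1/3}$$

for all $n$, $m$ and $\gamma$. The upper bounds allow abrupt changes and need no Markov property. They come from running the Chebyshev recurrence along a person's answers in the order in which they were given. The term $\sqrt\gamma$ is forced by two Markov populations with equal shares, reliability and stability whose entire answer sequences have the same law. The width from an infinite panel grows to $\gamma^{1/3}$ if answers can alter later propensities, and to $(\gamma/\log(1/\gamma))^{1/4}$ if only the decay of retest agreement is restricted.

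## 1 INTRODUCTION

A predictor of individual decisions, such as an LLM digital twin, should be judged against the best accuracy that the person's own inconsistency allows. Anonymous (2026) show that retest agreement bounds this ceiling from below, and they bound it from above with the inequality of Cover & Hart (1967). Their retest bracket is wide, 0.712 to 0.828 on Twin-2K-500 and 0.659 to 0.795 on the General Social Survey. More retests would close it if propensities were stable. But the same study finds that propensities in the General Social Survey drift, with a stability of 0.91 to 0.95 between waves, and that a third wave lowers the upper end by only about one point.

We ask how far any panel can close the bracket when people change while they are being measured. This is a form of the old question of whether unstable answers reflect random responding or real attitudes (Converse, 1964; Achen, 1975). Heise (1969) showed that three waves separate reliability from stability. Reliability is a second moment of the propensities, however, whereas the ceiling depends on their whole distribution.

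The answer is a square-root law. At stability $s$, an unlimited panel determines the ceiling to within order $\sqrt{1-s}$ and in the worst case no better, and order $(1-s)^{-1/2}$ waves already reach this limit. The positive half is the less expected one. A predictor that follows a person's answers can trail the oracle by order $(1-s)^{1/3}$, so a panel can locate the ceiling more closely than such a predictor can approach it.

We make three contributions.

- **The sharp bracket and its estimation.** We determine, up to constants, the worst-case width of the identified set and the minimax error for every number of persons, number of waves and rate of drift, Theorems 1 and 2.
- **Polynomial estimation under drift.** We construct an estimator that keeps the resolution $1/w$ of polynomial approximation on a window of $w$ waves, although no two of its answers need share a propensity.
- **The value of each assumption.** We give the order of the width when each of our three assumptions is relaxed, Theorem 3.

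## 2 Related work

**Ceilings under stable propensities.** Ishida et al. (2023) and Ushio et al. (2026) estimate the Bayes error by plugging in label frequencies, with a bias of order at most $m^{-1/2}$ from $m$ labels. Tian et al. (2017) and Vinayak et al. (2019) recover a population of binomial parameters at the rates $1/m$ and $(m\log n)^{-1/2}$. The closest result is Theorem 3.3 of Lin et al. (2026), which contains the case $k=2$, $\gamma=0$ of our Theorem 2. In all of these, a person's answers are independent draws from one propensity. Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai & Low (2011), and Lin et al. also use moment-matched laws concentrated near a kink.

**Drift and hidden states.** Anonymous (2026) give an upper end from three waves with drift but do not determine what longer panels identify. Tracking a drifting distribution has a cube-root rate (Barve & Long, 1996; Mazzetto & Upfal, 2023), and our Proposition 1 adapts the restart argument of Besbes et al. (2015) to obtain that rate here. Hidden Markov chains need not be identified (Blackwell & Koopmans, 1957). Positive results use structure such as two hidden states (Abraham et al., 2021) or additive noise (Gassiat et al., 2019), which a categorical answer with an arbitrary propensity does not have.

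**Tools.** Our change of variables for the recurrence is a Prüfer transformation, as used for discrete Schrödinger operators by Kiselev et al. (1998). We control it with a concave auxiliary function in the manner of Burkholder (1984). Lemma 1 is a multinomial approximation of the kind proved by Ehm (1991) and Loh (1992), and we include a short proof.

## 3 PANELS WITH DRIFTING PROPENSITIES

**Task and protocol.** A person answers an item with $k\ge2$ options in waves $t=1,\dots,m$. The propensity $p_t\in\Delta^{k-1}$ is random, and a *population* is the law of the path $\mathbf p=(p_t)$. Given the path, the answers $Y_t\sim p_t$ are independent. A panel holds the answers of $n$ independent persons. Let $\mathcal F_t$ be generated by $p_1,\dots,p_t$, and let $0\le\gamma\le1/2$.

**Assumption 1** (Slow expected drift)**.** For every $t$, $\ \|\mathbb E[p_{t+1}\mid\mathcal F_t]-p_t\|_1\le2\gamma$ almost surely.

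**Assumption 2** (Equilibrium)**.** All $p_t$ have the same law.

We write $\mathcal P_\gamma$ for the populations that satisfy both. The drift model of Anonymous (2026), with constant stability $s$ and answer shares $\mu$, is a Markov chain with

$$\mathbb E[p_{t+1}\mid p_t]=s\,p_t+(1-s)\mu, \tag{1}$$

and it satisfies Assumption 1 with $\gamma=1-s$. The assumption also allows reversion to a personal mean, dependence on the whole past and jumps of any size.

**Metrics.** Predicting option $i$ when the answer is $j$ earns a score $\sigma_{ij}\in[0,1]$. The *ceiling* is

$$V=\mathbb E\,\phi(p_1),\qquad \phi(p)=\max_i\sum_j\sigma_{ij}p_j .$$

We state the results for exact match, where $\phi(p)=\max_jp_j$. All upper bounds hold for every score, including the ordinal score of Toubia et al. (2025).

The *sharp bracket* is the set of ceilings of those populations in $\mathcal P_\gamma$ that produce a given law of $(Y_1,\dots,Y_m)$. Let $W(m,\gamma)$ be the supremum of its width over these laws, with $m=\infty$ allowed. For finite panels, the minimax error is

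$$R(n,m,\gamma)=\inf_{\hat V}\ \sup_{\mathcal P_\gamma}\ \mathbb E|\hat V-V| .$$

Throughout, $c$ and $C$ are positive constants that depend only on $k$, the symbol $\asymp$ means equality up to such constants, and $\|\cdot\|$ is the Euclidean norm.

## 4 THE WIDTH OF THE SHARP BRACKET

**Theorem 1** (Square-root law)**.** *For all $1\le m\le\infty$ and $0\le\gamma\le1/2$,*

$$W(m,\gamma)\asymp\frac1m+\sqrt\gamma .$$

*Moreover, for every $s\in[1/2,1)$ there are two stationary finite Markov chains of propensities that satisfy (1), have the same $\mu$ and $\mathbb E\|p_t\|^2$, produce the same law of the infinite answer sequence, and have ceilings at least $c\sqrt{1-s}$ apart.*

**Theorem 2** (Finite panels)**.** *For all $n,m\ge1$ and $0\le\gamma\le1/2$, with $L=\log(enm)$,*

$$R(n,m,\gamma)\asymp\frac1{\sqrt n}+\frac1m+\frac1{\sqrt{mL}}+\sqrt\gamma+\Big(\frac\gamma L\Big)^{1/3}.$$

*Proof sketch.* Let $\bar p$ be the mean propensity over $w$ waves. Convexity puts $\mathbb E\phi(\bar p)$ within $Cw\gamma$ of $V$. The statistic of Section 5 has a small scale parameter $\lambda$ and estimates $\mathbb E\phi(\bar p)$ with bias at most $C(1/(\lambda w)+w\gamma)$. The price is a factor $e^{C\lambda^2w}$ in the variance. Choosing $w$ and $\lambda$ gives the upper bounds, Appendix A. The populations of Section 6 give the lower bounds that involve $\gamma$, Appendix B. □

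**Reading the rates.** A bracket of guaranteed width $\varepsilon$ needs order $1/\varepsilon$ waves and a drift of order at most $\varepsilon^2$, and neither can replace the other. Attaining the error $\sqrt\gamma$ also requires $\log(nm)$ to be at least of order $\gamma^{-1/2}$. In smaller panels, the larger of the two drift terms is $(\gamma/L)^{1/3}$.

For comparison, let $\mathrm{acc}^\star_m$ be the best average accuracy over $m$ waves in the closed loop, for a predictor that knows the population and sees $Y_1,\dots,Y_{t-1}$ before predicting $Y_t$.

**Proposition 1** (Closed loop)**.** $\ \sup_{\mathcal P_\gamma}(V-\mathrm{acc}_m^\star)\asymp m^{-1/2}+\gamma^{1/3}$.

**When the assumptions fail.** Equilibrium affects only the number of waves needed. The other two assumptions determine the exponent.

**Theorem 3** (Weaker models)**.** *Let $0<\gamma\le1/2$. In each case below, the rest of the model is unchanged.*

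*(a) Drop Assumption 2, let $m<\infty$, and define $V=\frac1m\sum_t\mathbb E\phi(p_t)$. Then $W(m,\gamma)\asymp\sqrt{\gamma+1/m}$.*

*(b) Let answers affect later propensities. That is, with $\mathcal H_t$ generated by $p_1,\dots,p_t,Y_1,\dots,Y_{t-1}$, require only that $Y_t\sim p_t$ given $\mathcal H_t$, and impose Assumption 1 with $\mathcal H_t$ in place of $\mathcal F_t$. Then $W(\infty,\gamma)\asymp\gamma^{1/3}$.*

*(c) Replace Assumption 1 by $\mathbb E\|p_t-p_{t'}\|^2\le2\gamma|t-t'|$ for all $t,t'$. Then $W(\infty,\gamma)\asymp(\gamma/\log(1/\gamma))^{1/4}$.*

The condition in (c) says that retest agreement at lag $l$ is at most $\gamma l$ below $\mathbb E\|p_1\|^2$, its value without drift. Appendix C proves Proposition 1 and Theorem 3.

## 5 Estimator

We first replace each answer, independently with probability $1/2$, by a uniformly random option. This maps $p_{tj}$ to $(p_{tj}+1/k)/2$ and preserves the assumptions, and we rewrite $\phi$ as a function of the new propensity. Wherever the estimator is used, we may therefore assume $p_{tj}\ge1/(2k)$. We use only that $\phi$ is convex, bounded by $C$ and $C$-Lipschitz on the simplex.

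**Plug-in term.** Take a window of $w=2kN$ waves with answer frequencies $\hat p$, and put $F_1=\phi(\hat p)$. Let $B(p)$ be the mean of $F_1$ when the propensity equals $p$ throughout, and let $g=\phi-B$. Then $\|g\|_\infty\le C/\sqrt w$, because $\mathbb E\|\hat p-p\|^2\le1/w$. Coupling the answers under two propensities shows that $g$ is $C$-Lipschitz. We extend $g$ to $\mathbb R^k$ by projecting onto the simplex.

**Recurrence along the answers.** Fix $0<\lambda\le1/2$. For an option $j$ and a set of waves $T=\{t_1<\dots<t_r\}$, let $Z_t=\mathbf 1[Y_t=j]$ and

$$U_0=1,\qquad U_1=\lambda Z_{t_1},\qquad U_l=2\lambda Z_{t_l}U_{l-1}-U_{l-2}. \tag{2}$$

If the probability of option $j$ is a constant $x$, the mean $u_l$ of $U_l$ is the Chebyshev polynomial $\cos(l\arccos\lambda x)$. The recurrence tolerates drift because it conserves $u_l^2+u_{l-1}^2-2\lambda x\,u_lu_{l-1}$. This form is affine in $x$, so a change of $x$ with conditional mean zero leaves its expectation unchanged, however large the change is.

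Deal the waves cyclically into classes $a=1,\dots,2k$, and let classes $j$ and $j+k$ read option $j$. For $0\le r<N$, select $r$ evenly spaced waves of class $a$,

$$T_{a,r}=\big\{a+2k(i-1):\ 1\le i\le N,\ \lfloor ir/N\rfloor>\lfloor(i-1)r/N\rfloor\big\},$$

and let $U_{a,r}$ be the final value of (2) on $T_{a,r}$.

**Correction term.** Let $\omega_r=1-|r|/N$ and $\kappa=\sum_{|r|<N}\omega_r^2$. With integrals over the circle $\mathbb T$ normalized to total mass one, define

$$\hat A_a(y)=\sqrt{2/\kappa}\sum_{|r|<N}\omega_r\,U_{a,|r|}\,e^{\mathrm iry},$$

$$F_2=\int_{\mathbb T^k}g\Big(\frac{\cos y_1}\lambda,\dots,\frac{\cos y_k}\lambda\Big)\prod_{j=1}^k\hat A_j(y_j)\,\hat A_{j+k}(y_j)\,dy .$$

The window statistic is $F=F_1+F_2$. The estimator $\hat V$ averages $F$ over the $n$ persons and over $\lfloor m/w\rfloor$ disjoint windows per person.

## 6 Populations that no panel can separate

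The lower bounds use two options, coded $\pm1$, with probabilities $(1\pm x_t)/2$. We call $x_t$ the *lean*, so that $V=(1+\mathbb E|x_t|)/2$. Persons alternate between firm opinions and spells of nearly random answering, a dynamic version of the two types of Converse (1964).

Fix a spell length $N$, an amplitude $0<b<1$ and a finitely supported law $\nu$ on $[-1,1]$ with mean zero. Fix also a polynomial $q$ with $|\xi|\le q(\xi)\le1/b$ on $[-1,1]$. The *spell chain* with stability $s$ moves as follows.

1. A spell begins with a fresh draw $\xi\sim\nu$ and lasts $N$ waves, with leans $bs^i\xi$ at positions $i=0,\dots,N-1$.
2. After the spell, the lean becomes $\pm1$ with probability $bs^N(q(\xi)\pm\xi)/2$. Otherwise a new spell begins.
3. A lean of $\pm1$ is kept in the next wave with probability $s$. Otherwise a new spell begins.

In every state the expected next lean is $s$ times the current one, as (1) requires. The answers and the exit of a spell reveal only the first $N+\deg q$ moments of $\nu$. With $N$ and $\deg q$ of order $(1-s)^{-1/2}$, we find two laws that share these moments, keep persons in spells for a constant share of the time, and differ in $\mathbb E|\xi|$ by order $1/N$.

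## 7 Discussion

**Implications.** Under drift, a reported ceiling should in general remain an interval, however large the panel. Once there are order $(1-s)^{-1/2}$ waves, the order of its worst-case width falls only with a higher stability between waves. Closer waves raise stability but invite memory of earlier answers, and Theorem 3(b) shows what feedback from answers can cost.

**Limitations.** The constants depend on $k$ and are not optimized, so the theorems give no new numerical bracket for existing surveys. The rates are worst cases, and particular answer laws can have much narrower brackets. The estimator needs a bound on $\gamma$ and uses one item at a time.

**Conclusion.** Three waves separate reliability from stability, but no number of waves determines how predictable drifting persons are. What remains undetermined is, in the worst case, of the order of the square root of the drift per wave.

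# A Proofs of the upper bounds

Fix a window and number its waves $1,\dots,w$. By the tower property, Assumption 1 holds for the window's own filtration. Sections A.1 to A.3 do not use Assumption 2. Put $\bar p=\frac1w\sum_tp_t$, $\ v=\frac1w\sum_t\|p_t-\bar p\|^2$ and

$$\rho=w\gamma+\max_{t\le w}\Big(|\mathbb E\phi(p_t)-\mathbb E\phi(p_1)|+\sum_j|\mathbb Ep_{tj}^2-\mathbb Ep_{1j}^2|\Big).$$

Under Assumption 2, $\rho=w\gamma$.

The vector $\mathbb E[p_t\mid p_1]-p_1$ has sum zero and $\ell_1$ norm at most $2(t-1)\gamma$. Expanding the square gives

$$\mathbb E\|p_t-p_1\|^2\le\mathbb E\|p_t\|^2-\mathbb E\|p_1\|^2+2(t-1)\gamma,$$

and convexity gives $\mathbb E\phi(\mathbb E[\bar p\mid p_1])\le\mathbb E\phi(\bar p)\le\frac1w\sum_t\mathbb E\phi(p_t)$. Hence

$$\mathbb Ev\le2\rho,\qquad|\mathbb E\phi(\bar p)-\mathbb E\phi(p_1)|\le C\rho. \tag{3}$$

We also use the Fejér kernel

$$K_N(y)=\sum_{|r|<N}\omega_re^{\mathrm iry}=\frac{\sin^2(Ny/2)}{N\sin^2(y/2)}.$$

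It has $\int K_N=1$ and $\int K_N^2=\kappa\in[2N/3,N]$. The Jackson kernel $J_N=K_N^2/\kappa$ is therefore a probability density, and

$$\int J_N(y)\sin^2(y/2)\,dy\le\frac1{N\kappa}\le\frac3{2N^2}. \tag{4}$$

### A.1 Answer counts

**Lemma 1.** *Fix a path with all $p_{tj}\ge1/(2k)$ and $w\ge2$. The mean of a bounded function $f$ of the answer counts changes by at most $C\|f\|_\infty v$ when every $p_t$ is replaced by $\bar p$.*

*Proof.* Identify $p\in\mathbb R^k$ with the measure $\sum_jp_j\delta_{e_j}$ on $\mathbb Z^k$. For $\tau\in[0,1]$ let $q_t=\bar p+\tau(p_t-\bar p)$. Let $\Lambda$ be the convolution of all $q_t$, and let $\Lambda_{tt'}$ omit the factors $t$ and $t'$. Writing $p_t-\bar p=\frac1w\sum_{t'}(p_t-p_{t'})$ gives

$$\frac{d\Lambda}{d\tau}=\frac1w\sum_{t\ne t'}(p_t-p_{t'})*q_{t'}*\Lambda_{tt'}=-\frac\tau w\sum_{t<t'}(p_t-p_{t'})^{*2}*\Lambda_{tt'} .$$

Let $M$ be a convolution of $l$ of the $q_t$, and let $i\ne j$. Each factor is a mixture that gives weight $1/k$ to the fair coin $(\delta_{e_i}+\delta_{e_j})/2$. So $M$ is a mixture of translates of sums of $X\sim\mathrm{Bin}(l,1/k)$ such coins. The law of a sum of $X$ coins is unimodal with largest atom at most $(X+1)^{-1/2}$, and $\mathbb E(X+1)^{-1}\le k/(l+1)$. Therefore

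$$\|(\delta_{e_i}-\delta_{e_j})*M\|_1\le2\sqrt{k/(l+1)},$$

and $\|d*M\|_1\le C\|d\|/\sqrt{l+1}$ for every $d\in\mathbb R^k$ with sum zero.

Splitting $\Lambda_{tt'}$ into two halves gives $\|(p_t-p_{t'})^{*2}*\Lambda_{tt'}\|_1\le C\|p_t-p_{t'}\|^2/w$. Since $\sum_{t<t'}\|p_t-p_{t'}\|^2=w^2v$, we get $\|d\Lambda/d\tau\|_1\le Cv$. Integrating over $\tau$ finishes the proof. □

### A.2 The recurrence under drift

Let $\bar\theta_j=\frac1w\sum_t\arccos(\lambda p_{tj})\in[\pi/3,\pi/2]$.

**Lemma 2.** *There is $\lambda_0\in(0,1/2]$, depending only on $k$, with the following property. Suppose that Assumption 1 holds, $w\gamma\le1$ and $\lambda\le\lambda_0$. If class $a$ reads option $j$ and $0\le r<N$, then*

$$\mathbb E\Big(1+\big|\mathbb E[U_{a,r}\mid\mathbf p]-\cos(r\bar\theta_j)\big|^2\Big)^{2k}\le1+C\rho,\qquad\mathbb E|U_{a,r}|^{4k}\le Ce^{C\lambda^2w}.$$

*Proof.* The case $r=0$ is trivial. Write $x_t=p_{tj}$, $\theta(x)=\arccos(\lambda x)$ and $\theta_t=\theta(x_t)$. Let $r_t=|T_{a,r}\cap[1,t]|$ and $d_t=r_t-rt/w$. If $i$ waves of class $a$ have occurred by wave $t$, then $|i-t/(2k)|\le1$ and $r_t=\lfloor ir/N\rfloor$. Thus $|d_t|\le2$, and $d_w=0$. By conditional independence, $u_l=\mathbb E[U_l\mid\mathbf p]$ obeys (2) with $x_t$ in place of $Z_t$.

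*Step 1: removing the rotation.* The *amplitude* of a real pair $(u,u')$ at angle $\theta$ is the complex number $\zeta$ with $u=\operatorname{Re}\zeta$ and $u'=\operatorname{Re}(e^{-\mathrm i\theta}\zeta)$. The pair $(2u\cos\theta-u',u)$ then has amplitude $e^{\mathrm i\theta}\zeta$ at the same angle. At another angle $\theta'$, the pair $(u,u')$ has amplitude

$$Q_{\theta,\theta'}\zeta=\operatorname{Re}\zeta+\mathrm i\,\frac{(\cos\theta-\cos\theta')\operatorname{Re}\zeta+\sin\theta\operatorname{Im}\zeta}{\sin\theta'} .$$

For $t\ge t_1$, let $\zeta_t$ be the amplitude of $(u_{r_t},u_{r_t-1})$ at angle $\theta_t$, and let $Q_t(x)=Q_{\theta_t,\theta(x)}$. For $t<t_1$, let $\zeta_t=1$ and let $Q_t(x)$ be the identity. Since $\zeta_{t_1}=e^{\mathrm i\theta_{t_1}}$, in all cases

$$\zeta_{t+1}=e^{\mathrm i(r_{t+1}-r_t)\theta_{t+1}}\,Q_t(x_{t+1})\zeta_t .$$

Define $\Phi_t=\frac rw\sum_{t'\le t}\theta_{t'}+d_t\theta_t$. Then $\Phi_1=r_1\theta_1$, $\ \Phi_w=r\bar\theta_j$, and

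$$\Phi_{t+1}-\Phi_t=(r_{t+1}-r_t)\theta_{t+1}+d_t(\theta_{t+1}-\theta_t).$$

So $z_t=e^{-\mathrm i\Phi_t}\zeta_t$ satisfies $z_1=1$ and $z_{t+1}=S_t(x_{t+1})z_t$, where

$$S_t(x)z=e^{-\mathrm i\Phi_t-\mathrm id_t(\theta(x)-\theta_t)}\,Q_t(x)\big(e^{\mathrm i\Phi_t}z\big).$$

The family of real-linear maps $S_t(x)$ is $\mathcal F_t$-measurable, and $S_t(x_t)$ is the identity. Its first two derivatives in $x\in[0,1]$ have norm at most $C\lambda$. This is because $|d_t|\le2$, $\sin\theta(x)\ge\sqrt3/2$, and the first two derivatives of $\theta(x)$ are at most $C\lambda$ in absolute value. Finally, $u_r=\operatorname{Re}(e^{\mathrm ir\bar\theta_j}z_w)$, so

$$|u_r-\cos(r\bar\theta_j)|\le|z_w-1|. \tag{5}$$

*Step 2: a concave function.* Let $h(z)=(1+|z-1|^2)^{2k}$. Then $h(z)\asymp(1+|z|)^{4k}$, and for $l=1,2$ its derivatives of order $l$ are bounded by $C(1+|z|)^{4k-l}$.

Fix $z$ and put $H(x)=h(S_t(x)z)$. For small $\lambda_0$ we have $|S_t(x)z-z|\le|z|/2$, and the chain rule gives $|H'|,|H''|\le C\lambda H\le H/3$ on $[0,1]$. Hence $G(x)=(2-x^2)H(x)$ satisfies

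$$G''=(2-x^2)H''-4xH'-2H\le0,\qquad|G'|\le3G .$$

Assumption 1 gives $|\mathbb E[x_{t+1}\mid\mathcal F_t]-x_t|\le\gamma$. Bounding $G$ by its tangent at $x_t$, we obtain for every $z$

$$\mathbb E\big[(2-x_{t+1}^2)\,h(S_t(x_{t+1})z)\,\big|\,\mathcal F_t\big]\le(1+3\gamma)(2-x_t^2)\,h(z). \tag{6}$$

Apply this with $z=z_t$ and iterate. Since $h\ge1$ and $h(z_1)=1$,

$$\mathbb E[h(z_w)-1]\le\mathbb E\big[(2-x_w^2)(h(z_w)-1)\big]\le e^{3w\gamma}\,\mathbb E(2-x_1^2)-\mathbb E(2-x_w^2)\le C\rho .$$

With (5), this proves the first claim.

*Step 3: answer noise.* Define $\hat z_t$ like $z_t$, but from $U_l$ instead of $u_l$. Using $Z_t$ instead of $x_t$ in one step of (2) adds $2\lambda(Z_t-x_t)U_{l-1}$ to the new entry, or half of this when $l=1$. Therefore

$$\hat z_t=\tilde z_t+\lambda(Z_t-x_t)\eta_t,\qquad\tilde z_1=1,\qquad\tilde z_t=S_{t-1}(x_t)\hat z_{t-1},$$

where $|\eta_t|\le C|\tilde z_t|$. Both $\eta_t$ and $\tilde z_t$ are determined by $p_1,\dots,p_t,Y_1,\dots,Y_{t-1}$. Given these variables, $Z_t-x_t$ has mean zero, so Taylor's formula bounds the conditional mean of $h(\hat z_t)$ by $(1+C\lambda^2)h(\tilde z_t)$.

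The answers $Y_1,\dots,Y_t$ are independent of $p_{t+1}$ given $\mathcal F_t$, so (6) also holds conditionally on them, with $z=\hat z_t$. Alternating the two bounds gives $\mathbb Eh(\hat z_w)\le2e^{3w\gamma}(1+C\lambda^2)^w$. The second claim follows from $|U_{a,r}|\le|\hat z_w|$. □

### A.3 One window

**Proposition 2.** *Under Assumption 1, with $w\gamma\le1$ and $\lambda\le\lambda_0$,*

$$|\mathbb EF-\mathbb E\phi(p_1)|\le C\Big(\frac1{\lambda w}+\rho\Big),\qquad\mathbb EF_2^2\le\frac{Ce^{C\lambda^2w}}w,\qquad\mathbb E\big(\mathbb E[F_2\mid\mathbf p]\big)^2\le C .$$

*Proof.* The $2k$ functions $\hat A_a$ use disjoint waves and so are independent given $\mathbf p$. Thus $\mathbb E[F_2\mid\mathbf p]$ is the integral that defines $F_2$, with $A_a=\mathbb E[\hat A_a\mid\mathbf p]$ in place of $\hat A_a$. We compare $A_j$ and $A_{j+k}$ with

$$A_j^0(y)=\sqrt{2/\kappa}\sum_{|r|<N}\omega_r\cos(r\bar\theta_j)e^{\mathrm iry}=\frac{K_N(y-\bar\theta_j)+K_N(y+\bar\theta_j)}{\sqrt{2\kappa}} .$$

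By Parseval's identity, $\|A_j^0\|_2\le\sqrt2$, and $\epsilon_a^2:=\|A_a-A_j^0\|_2^2/2$ is the average of the squared errors in Lemma 2 with the probability weights $\omega_r^2/\kappa$. Jensen's inequality gives $\mathbb E(1+\epsilon_a^2)^{2k}\le1+C\rho$. So $\epsilon=\max_a\epsilon_a$ satisfies

$$\mathbb E\big(\epsilon^2+\epsilon^{2k}+\epsilon^{4k}\big)\le C\rho. \tag{7}$$

Replace the factors $A_a$ by $A_j^0$ one at a time, using the Cauchy-Schwarz inequality in each variable $y_j$. The integral changes by at most $C\|g\|_\infty(\epsilon+\epsilon^{2k})$. By (7), the mean of this change is at most

$$Cw^{-1/2}(\sqrt\rho+\rho)\le C(1/w+\rho).$$

Next,

$$A_j^0(y)^2=\frac{J_N(y-\bar\theta_j)+J_N(y+\bar\theta_j)}2+\frac{K_N(y-\bar\theta_j)\,K_N(y+\bar\theta_j)}\kappa .$$

Every $y$ is at distance at least $\pi/3$ from one of $\pm\bar\theta_j$, and at that distance $K_N\le4/N$. The last term therefore has integral at most $8/(N\kappa)$, and dropping it for all $j$ costs at most $C/N^2$.

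Since the cosine is even, what remains is the mean of $g$ at the point with coordinates $\cos(\bar\theta_j+y_j)/\lambda$, where the $y_j$ are independent with density $J_N$. By (4) and $|\cos(\theta+y)-\cos\theta|\le2|\sin(y/2)|$, this is within $C/(\lambda N)$ of $g$ at the point with coordinates $\cos(\bar\theta_j)/\lambda$. Expanding $\cos\theta_t$ to second order around $\bar\theta_j$ and averaging over $t$ gives $|\cos\bar\theta_j-\lambda\bar p_j|\le C\lambda^2v$. Together with (3), these estimates show

$$|\mathbb EF_2-\mathbb Eg(\bar p)|\le C\big(1/(\lambda w)+\rho\big).$$

Lemma 1 and (3) give $|\mathbb EF_1-\mathbb EB(\bar p)|\le C\rho$. As $B+g=\phi$, the first claim follows from (3).

For the second claim, $|F_2|\le\|g\|_\infty\prod_a\|\hat A_a\|_2$. Hölder's inequality, Parseval's identity and Jensen's inequality give

$$\mathbb EF_2^2\le\frac Cw\max_a\mathbb E\|\hat A_a\|_2^{4k}\le\frac Cw\max_{a,r}\mathbb E|U_{a,r}|^{4k},$$

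and Lemma 2 applies. The third claim follows from $|\mathbb E[F_2\mid\mathbf p]|\le C(1+\epsilon)^{2k}$, (7) and $\rho\le C$. □

### A.4 Upper bounds of Theorems 1 and 2

We always round the window length down to a multiple of $2k$. If the result is zero, the claimed rate is at least a constant and there is nothing to prove.

For Theorem 1, take $\lambda=\lambda_0$ and $w=\min\{m,\gamma^{-1/2}\}$, letting $w\to\infty$ if both are infinite. Populations with the same answer law have the same $\mathbb EF$. By Proposition 2, their ceilings differ by at most $C(1/w+w\gamma)\le C(1/m+\sqrt\gamma)$.

For Theorem 2, take

$$w=\min\big\{m,\ \max\{\gamma^{-1/2},\gamma^{-2/3}L^{-1/3}\}\big\},\qquad\lambda=\min\big\{\lambda_0,\ c\sqrt{L/w}\big\},$$

with $c$ so small that $e^{C\lambda^2w}\le(enm)^{1/4}$. Then $w\gamma\le1$, and the bias of $\hat V$ is at most

$$C\Big(\frac1w+\frac1{\sqrt{wL}}+w\gamma\Big)\le C\Big(\frac1m+\frac1{\sqrt{mL}}+\sqrt\gamma+(\gamma/L)^{1/3}\Big).$$

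The term $F_1$ is bounded, and a person's windows are independent given the path. Decomposing the variance given the path and using Proposition 2, one person's average has variance at most $C+C(nm)^{1/4}/m$. So $\hat V$ has standard deviation at most $C(n^{-1/2}+(nm)^{-3/8})$. If $m\ge n$, then $(nm)^{-3/8}\le n^{-1/2}$. If $m<n$, then $(nm)^{-3/8}\le m^{-1/2}(nm)^{-1/8}\le C(mL)^{-1/2}$. □

# B Proofs of the lower bounds

### B.1 Two laws for the lean

For an integer $D\ge1$ and real $\alpha$, let $y_l=\alpha+2\pi l/(4D)$ for $0\le l<4D$. Let $\nu_\alpha$ put mass $J_D(y_l)/(4D)$ at $\xi=\sin y_l$.

**Lemma 3.** *Each $\nu_\alpha$ is a probability law with mean zero and $\mathbb E\xi^2\le6/D^2$. Its moments up to order $2D$ do not depend on $\alpha$. The function $f(\alpha)=\mathbb E_{\nu_\alpha}|\xi|$ is continuous, and $\max f-\min f>1/(60D)$.*

*Proof.* For $i\le2D$, the trigonometric polynomial $J_D(y)\sin^iy$ has degree below $4D$, so its grid average equals its integral. The evenness of $J_D$ and (4) then give the claims on moments.

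The Fourier coefficient of $|\sin y|$ at frequency $l$ is $-2/(\pi(l^2-1))$ for even $l$ and zero for odd $l$. The coefficient of $f$ at frequency $4D$ equals that of $J_D(y)|\sin y|$. The coefficients $\hat J_D(r)$ are nonnegative and vanish for $|r|>2D-2$. Using $J_D(0)\ge D$,

$$|\hat f(4D)|=\frac2\pi\sum_{r\text{ even}}\frac{\hat J_D(r)}{(4D-r)^2-1}\ge\frac2{36\pi D^2}\cdot\frac{J_D(0)+J_D(\pi)}2\ge\frac1{36\pi D}.$$

Finally, $\max f-\min f\ge2|\hat f(4D)|$ and $18\pi<60$. □

From now on, $\nu^0$ and $\nu^1$ are two of these laws whose values of $f$ differ by at least $1/(60D)$. By continuity, their parameters can be chosen outside any given countable set.

**Lemma 4.** *Let $N\ge D$ and $0\le b_1,\dots,b_N\le\frac14\sqrt{D/N}$. Let $\ell$ be a polynomial of degree at most $D$ that maps $[-1,1]$ into $[0,1]$. For $e\in\{0,1\}$ and $y\in\{\pm1\}^N$, put*

$$P^e(y)=\mathbb E_{\nu^e}\Big[\ell(\xi)\prod_{i=1}^N\frac{1+y_ib_i\xi}2\Big].$$

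*Then $\sum_y|P^1(y)-P^0(y)|\le2^{-D}$, and $P^1=P^0$ if $N=D$.*

*Proof.* Expand $2^N(P^1-P^0)$ in the characters $\prod_{i\in S}y_i$. The coefficient of $S$ vanishes when $|S|\le D$, because $\ell(\xi)\xi^{|S|}$ then has degree at most $2D$. Otherwise its square is at most $4(D/(16N))^{|S|}$. By the Cauchy-Schwarz inequality, Parseval's identity and $\binom Nl\le(3N/l)^l$,

$$\Big(\sum_y|P^1(y)-P^0(y)|\Big)^2\le4\sum_{l>D}\binom Nl\Big(\frac D{16N}\Big)^l\le4\sum_{l>D}5^{-l}\le4^{-D}.\qquad□$$

### B.2 The spell chains

By Jackson's theorem (DeVore & Lorentz, 1993), a 1-Lipschitz function on $[-1,1]$ is uniformly within an absolute constant times $1/D$ of a polynomial of degree at most $D$. Adding a constant gives a polynomial $q$ of degree at most $D$ with

$$|\xi|\le q(\xi)\le|\xi|+C_0/D\quad\text{on }[-1,1].$$

We use this $q$ and $b=\sqrt{D/N}/(4+4C_0)$, so that $bq\le1/4$ when $D\le N$.

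**Proposition 3.** *Let $0<\gamma\le1/2$, $s=1-\gamma$, and $1\le D\le N\le1/\gamma$. The laws $\nu^0,\nu^1$ can be chosen so that, in the two stationary spell chains:*

1. *the propensities are Markov chains that satisfy (1), with the same shares and second moments;*
2. *the ceilings differ by at least $c\min\{(ND)^{-1/2},N\gamma\}$;*
3. *the laws of the first $m$ answers are within $2m2^{-D}$ in total variation, and the laws of the infinite sequences coincide if $N=D$.*

*Proof.* The states are $\pm1$ and the pairs $(i,\xi)$. For $i\ne i'$, an equation $s^i\sin y_l=s^{i'}\sin y_{l'}$ equates two sinusoids in $\alpha$ with different amplitudes, so it has countably many solutions. Choose both parameters to avoid all of them. The lean then determines the state and is itself Markov.

Let $\beta=bs^N\mathbb Eq(\xi)$ and $M=N+\beta/\gamma$, which are the same for both laws. Put mass $\nu^e(\xi)/M$ on $(i,\xi)$ and mass $\beta/(2\gamma M)$ on each of $\pm1$. Since $\mathbb E\xi=0$, the flows into and out of each of $\pm1$ equal $\beta/(2M)$, and the flow into new spells is $1/M$. This law is therefore stationary, and claim 1 follows from Lemma 3.

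For $i\le N\le1/\gamma$ we have $s^i\ge1/4$, so the ceilings differ by at least

$$\frac b{2M}\sum_{i<N}\frac{s^i}{60D}\ge\frac{bN}{480\,DM}.$$

Lemma 3 gives $\beta\le(\sqrt6+C_0)b/D$, and $b/D\asymp(ND)^{-1/2}$. This proves claim 2.

Call the $N$ answers of a spell, together with its exit, the *record* of the spell. Records are independent and identically distributed. Lemma 4, applied to each of the three exits, shows that the two laws of a record are within $2\cdot2^{-D}$ in total variation, and equal if $N=D$.

The answer sequence is a fixed function of three independent inputs: the records, the initial position in a spell or initial firm opinion, and the geometric holding times at $\pm1$. A start at position $i$ discards the first $i$ answers of the first record. The last two inputs have the same law in both chains, and $m$ waves involve at most $m$ records. Claim 3 follows. □

### B.3 Lower bounds of Theorems 1 and 2

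Proposition 3 with $N=D=\lfloor\gamma^{-1/2}\rfloor$ gives $W(m,\gamma)\ge c\sqrt\gamma$ and the second statement of Theorem 1.

Next let $D\le N=m$ and take the constant lean $x_t=b\xi$ with $\xi\sim\nu^e$. These two populations lie in every $\mathcal P_\gamma$, and their ceilings differ by at least $c/\sqrt{mD}$. By Lemma 4 with $\ell=1$, their answer laws are within $2^{-D}$, and equal if $D=m$. Hence $W(m,\gamma)\ge c/m$, which completes Theorem 1.

For Theorem 2 we use the two-point bound. If two panel laws are within $1/2$ in total variation, then $R$ is at least a quarter of the difference between the ceilings. The pairs with equal answer laws thus give $R\ge c(1/m+\sqrt\gamma)$. For the remaining terms, let $D=\lceil\log_2(4nm)\rceil\asymp L$, so that $2nm2^{-D}\le1/2$.

- If $D\le m$, the constant leans give $R\ge c/\sqrt{mL}$. Otherwise $1/\sqrt{mL}\le C/m$.
- Let $\gamma>0$. If $D\le\gamma^{-1/2}$, then $N=\lfloor\gamma^{-2/3}D^{-1/3}\rfloor$ lies in $[D,1/\gamma]$, and Proposition 3 gives $R\ge c(\gamma/L)^{1/3}$. Otherwise $(\gamma/L)^{1/3}\le C\sqrt\gamma$.
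- Let a constant lean equal $1$ with probability $1/2$ in one population and $1/2+1/(4\sqrt n)$ in the other, and let it equal $0$ otherwise. Pinsker's inequality puts the panel laws within $1/2$, so $R\ge c/\sqrt n$. □

# C The closed loop and departures from the assumptions

### C.1 Proof of Proposition 1

Let $w=\min\{m,\lfloor\gamma^{-2/3}\rfloor\}$, and cut the waves into blocks with lengths $l\in[w,2w)$. On every answer sequence of length $l$, exponential weights over the $k$ options earns an expected average score of at least $\phi(\hat p)-\sqrt{\log k/(2l)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For a block that starts at wave $t$,

$$\mathbb E\phi(\hat p)\ge\mathbb E\phi(\mathbb E[\hat p\mid p_t])\ge V-Cl\gamma .$$

Restarting in each block gives the upper bound.

For the lower bound with $\gamma>0$, take the stationary spell chain with $s=1-\gamma$, $\xi$ uniform on $\{\pm1\}$, $q=1$, $N=\lfloor\gamma^{-2/3}\rfloor$ and $b=1/(4\sqrt N)$. Run it over all integer times. Here $\beta/\gamma\le b/\gamma\le N$, so a person is in a spell with probability at least $1/2$.

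Give the predictor the position in the current spell and the infinite past of the answers. Answers before the spell are independent of its $\xi$. Within the spell, the answer laws under $\xi=\pm1$ have Kullback-Leibler divergence at most $5Nb^2=5/16$, hence total variation distance below $1/2$. In a spell, the predictor therefore misses the modal option with probability at least $1/4$, and then loses at least $bs^N\ge b/4$. Its accuracy is at most $V-b/32\le V-c\gamma^{1/3}$.

The same argument for the constant lean $\pm1/(4\sqrt m)$ gives the term $m^{-1/2}$. □

### C.2 Proof of Theorem 3(a)

For $f=\phi$ or $f(p)=p_j^2$, convexity and Assumption 1 give $\mathbb Ef(p_{t+1})\ge\mathbb Ef(p_t)-C\gamma$. The sequence $\mathbb Ef(p_t)$ is bounded, so

$$\sum_{t<m}|\mathbb Ef(p_{t+1})-\mathbb Ef(p_t)|\le C(1+m\gamma).$$

The average of $\rho$ over the disjoint windows is thus at most $Cw(\gamma+1/m)$. Within a window, $\mathbb E\phi(p_t)$ stays within $\rho$ of its first value, and the leftover waves affect $V$ by at most $Cw/m$. Proposition 2 with $\lambda=\lambda_0$ gives

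$$|\mathbb E\hat V-V|\le C\big(1/w+w(\gamma+1/m)\big).$$

Taking $w=(\gamma+1/m)^{-1/2}$ proves the upper bound.

The lower bound $c\sqrt\gamma$ follows from Theorem 1. For the bound $c/\sqrt m$, take the spell chains of Appendix B.2 with $s=1$ and $N=D=\lceil\sqrt m\rceil$, started at the beginning of a spell. Their leans are martingales. Their records have equal laws by Lemma 4, and so do their answers. The $m$ waves meet at most $D$ spells, and $\beta\le\min\{1/4,C/D\}$. At each wave, a person is therefore still in a spell with probability at least $(1-\beta)^D\ge c$, and this probability is the same in both chains. The ceilings differ by at least $c/D$. □

### C.3 Proof of Theorem 3(b)

The upper bound in Appendix C.1 remains valid in this model. The expected score of exponential weights on the first $\lfloor\gamma^{-2/3}\rfloor$ waves thus lies in $[V-C\gamma^{1/3},V]$. That score depends only on the answer law, so the width is at most $C\gamma^{1/3}$.

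Conversely, take the two-sided chain of Appendix C.1 and set $\tilde p_t=\mathbb E[p_t\mid Y_{t'},\,t'<t]$. This process is stationary. Given the past answers, $Y_t$ has law $\tilde p_t$, and $\tilde p_{t+1}$ has mean $s\tilde p_t+(1-s)\mu$. By the tower property, $(\tilde p_t,Y_t)_{t\ge1}$ belongs to the model in (b). So does $(p_t,Y_t)_{t\ge1}$, with the same answers. The ceiling of the former is the best accuracy from the infinite past, which Appendix C.1 puts at least $c\gamma^{1/3}$ below the ceiling of the latter. □

### C.4 Proof of Theorem 3(c)

The width is at most one and nondecreasing in $\gamma$, so it suffices to treat small $\gamma$.

*Upper bound.* Take $\lambda=\min\{\lambda_0,c\sqrt{(\log w)/w}\}$ with $e^{C\lambda^2w}\le w^{1/4}$. For a constant path $p$, Proposition 2 applies with $\rho=0$ and gives

$$|\mathbb EF-\phi(p)|\le C(w\log w)^{-1/2},\qquad\mathbb EF_2^2\le Cw^{-3/4}.$$

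Clipping $F_2$ to $[-1,1]$ changes its mean by at most $\mathbb EF_2^2$. Averaging over all orders of the answers then leaves the mean under constant paths unchanged. We obtain a function $f$ of the counts, with $|f|\le C$, whose bias on constant paths is at most $C(w\log w)^{-1/2}$. By Lemma 1, on every path

$$|\mathbb E[f\mid\mathbf p]-\phi(\bar p)|\le C(w\log w)^{-1/2}+Cv .$$

The condition in (c) gives $\mathbb Ev\le2w\gamma$ and $\mathbb E\|\bar p-p_1\|\le\sqrt{2w\gamma}$. For $w\gamma\le1$, therefore,

$$|\mathbb Ef-V|\le C(w\log w)^{-1/2}+C\sqrt{w\gamma}.$$

Taking $w=(\gamma\log(1/\gamma))^{-1/2}$ proves the bound.

*Lower bound.* Let $D=\lceil\log_2(4/\gamma)\rceil$, $\ N=\lceil(\gamma D)^{-1/2}\rceil\ge D$ and $b=\frac14\sqrt{D/N}$. Let $P^e$ be the law of $N$ answers with constant lean $b\xi$, where $\xi\sim\nu^e$. By Lemma 4, the total variation distance $\eta$ between $P^0$ and $P^1$ is at most $\gamma/4$.

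Population $e$ consists of independent blocks of $N$ waves with a uniformly random offset, so it is stationary. With probability $1/(1+\eta)$, a block has constant lean $b\xi$ with $\xi\sim\nu^e$. Otherwise its leans form a sequence in $\{\pm1\}^N$ drawn from $(P^{1-e}-P^e)_+/\eta$, and the answers equal these leans.

In both populations the answers of a block have law $\max(P^0,P^1)/(1+\eta)$, so the laws of the infinite answer sequences coincide. The ceilings differ by at least $cb/D\ge c(\gamma/\log(1/\gamma))^{1/4}$.

It remains to check the condition in (c). We have $\|p_t-p_{t'}\|^2=(x_t-x_{t'})^2/2\le2$. One of the two waves lies in a block of the second kind with probability at most $2\eta$. Otherwise the leans differ only if the waves lie in different blocks, which has probability at most $|t-t'|/N$. So for $t\ne t'$,

$$\mathbb E\|p_t-p_{t'}\|^2\le4\eta+\frac{|t-t'|}N\,b^2\,\mathbb E\xi^2\le\gamma+\frac{|t-t'|}{N^2D}\le2\gamma|t-t'| .\qquad□$$
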